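# Efficient dynamic importance sampling without subsolutions: Shuffled likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dupuis and Wang bound the second moment of a dynamic importance sampling scheme by means of a classical subsolution of an Isaacs equation. We keep the sampling scheme and average its likelihood ratio over random rearrangements of the simulated path. The estimator stays unbiased and its variance does not increase. We consider bounded tilts and sums over a uniformly recurrent Markov chain with all exponential moments, and let the number of rearrangements grow arbitrarily slowly. The decay rate of the second moment is then bounded below in terms of integrals along straight lines, and no differential inequality is needed. The feedback may be any Borel function, except that for a dependent chain it must be continuous at almost all points of these lines or be held fixed on short blocks. The bound implies the subsolution bound. For single-tilt feedbacks with this continuity it is exact, up to the usual distinction between the interior and the closure of the target. In one example the ordinary second moment grows exponentially, while the new estimator is asymptotically optimal.

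## 1 Introduction and background

Dupuis and Wang [13, Theorem 2.2] proved that a dynamic importance sampling scheme for an empirical mean can be certified by a classical subsolution $\bar W$ of an Isaacs equation. If the controls are bounded and Lipschitz, the second moment decays at rate at least $\bar W(0,0)$. The best conceivable rate is $2\gamma$, where $\gamma$ is the decay rate of the probability itself.

Later work sharpened this result. For the gradient control the bound improves to $\gamma+\bar W(0,0)/2$ [6, Chapter 15]. The loss due to mollification can be removed by letting the mollification depend on $n$ [11], and Lyapunov inequalities give prelimit bounds [4]. Guyader and Touchette [14] characterize efficiency through the joint large deviations of the sum and its likelihood ratio. Discontinuous controls for diffusions are discussed in [20, 3]. These results concern the ordinary likelihood ratio, for which the subsolution property is regarded as essentially necessary [9].

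Our aim is to remove the subsolution hypothesis. A subsolution must guard against every trajectory that reaches the target. A sum, however, does not depend on the order of its terms, and almost all orderings give a nearly straight trajectory. We therefore average the likelihood ratio over shuffles of the sample. For bounded tilts and uniformly recurrent chains with all exponential moments, we prove the following.

- With a slowly growing number of shuffles, the Isaacs inequality can be replaced by one scalar inequality for each endpoint. In the iid case the feedback need only be Borel. For dependent chains it must be continuous almost everywhere along rays to the target, or held fixed on blocks. Under the continuity assumption we also obtain a matching converse for single tilts, and for mixtures when the chain is iid or finite and irreducible (Theorem 2.2).
- Under the same conditions on the feedback, a variant that uses at most three shuffles on average satisfies the same straight-line bound (Theorem 2.4).
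- For bounded iid summands and a target covered by finitely many half-spaces of rate at least $\gamma$, a fixed number of shuffles gives second moment $O(e^{-2n\gamma})$, with no mixture and no mollification (Theorem 2.5).

The change of estimator is essential, as Section 4 shows. The rate $2\gamma$ itself can be reached by specially designed mixtures [18, 7], and for regular convex targets in the iid case even bounded relative error is known [5]. The advance here is in the class of schemes that can be certified and in the identification of their rate.

The averaging device has classical roots. It is a Monte Carlo form of Murthy's unordering of an estimator [17], with the balance weights of Veach and Guibas [21]. Exchangeability is used in a different way for heavy tails in [1]. The observation that atypical samples can spoil the variance without affecting the typical error is developed in [8, 2].

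Section 2 defines the estimators and states the results, and Section 3 proves them. Section 4 gives two examples. A concentration estimate is left to an appendix.

## 2 The main theoretical results

### 2.1 Basic setup

Let $\{Y_j\}$ be a Markov chain on a Polish space $S$, with kernel $p$, law $P$ and fixed initial state $y_0$. Let $g:S\to\mathbb R^d$ be measurable, and put $X_j=\frac1n\sum_{i=1}^jg(Y_i)$ for $0\le j\le n$. We estimate $P\{X_n\in A\}$ for a Borel set $A$. The following condition is in force throughout.

**Condition 2.1**

1. For some $q\ge1$ and some probability measure $\nu$, the $q$-step kernel is $\kappa(y,z)\nu(dz)$, where $\kappa$ is bounded above and away from zero.
2. $M_c\doteq\sup_y\int e^{c|g(z)|}p(y,dz)<\infty$ for every $c>0$.
3. For each $\alpha\in\mathbb R^d$ there are $H(\alpha)\in\mathbb R$ and $r(\cdot;\alpha)>0$ with
$$\int e^{\langle\alpha,g(z)\rangle}r(z;\alpha)p(y,dz)=e^{H(\alpha)}r(y;\alpha).$$
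The function $H$ is differentiable, and $\alpha\mapsto\log r(\cdot;\alpha)$ is continuous into the bounded functions with the supremum norm.

For bounded $g$, part 3 is a standard consequence of part 1; see [16, 12]. In particular, irreducible aperiodic finite chains are covered. So are iid sequences satisfying part 2, for which we always take $q=1$ and $\kappa=r=1$.

Part 3 gives $\frac1n\log Ee^{n\langle\alpha,X_n\rangle}\to H(\alpha)$. By the Gärtner–Ellis theorem [10, Theorem 2.3.6], a finite and differentiable limit of this kind implies the large deviation principle, with the convex conjugate as rate function. Thus $X_n$ has rate function
$$L(\beta)=\sup_\alpha\ell(\alpha,\beta),\qquad \ell(\alpha,\beta)\doteq\langle\alpha,\beta\rangle-H(\alpha).$$
Put $\gamma=\inf_{\bar A}L$. Whenever we speak of *asymptotic optimality* we assume $\frac1n\log P\{X_n\in A\}\to-\gamma>-\infty$, and we mean that the second moment decays at rate $2\gamma$.

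Let $\mathcal P$ be the set of probability measures on a fixed ball $\{|\alpha|\le R\}$, with a metric for weak convergence. For $\pi\in\mathcal P$ put $\ell(\pi,\beta)=\int\ell(\alpha,\beta)\pi(d\alpha)$ and
$$h_\pi(y,z)=\log\int e^{\langle\alpha,g(z)\rangle-H(\alpha)}\frac{r(z;\alpha)}{r(y;\alpha)}\,\pi(d\alpha).$$
There is a constant $C$ with $|h_\pi(y,z)|\le C(1+|g(z)|)$ for all $\pi,y,z$. Jensen's inequality gives
$$h_\pi(y,z)\ge\ell(\pi,g(z))+\int\log\frac{r(z;\alpha)}{r(y;\alpha)}\,\pi(d\alpha),\tag{2.1}$$
with equality for point masses.

A *feedback* is a Borel map $\rho:\mathbb R^d\times[0,1]\to\mathcal P$. The associated scheme draws $Y_{j+1}$ from $e^{h_{\pi_j}(Y_j,z)}p(Y_j,dz)$, where $\pi_j=\rho(X_j,j/n)$. The path $\omega=(Y_1,\dots,Y_n)$ then has density
$$D(\omega)=\exp\sum_{j=0}^{n-1}h_{\pi_j}(Y_j,Y_{j+1})$$
with respect to $P$. The *ordinary estimator* is $G/D$, where $G=1_{\{X_n\in A\}}$.

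### 2.2 Subsolutions and straight lines

A generalized subsolution/control [13, Definition 2.1] consists of a $C^1$ function $\bar W$ and bounded Lipschitz functions $\rho_k,\bar\alpha_k,u_k,v_k$, $1\le k\le K$. The $\rho_k$ form a partition of unity, $(\bar W_t,D\bar W)=\sum_k\rho_k(u_k,v_k)$, and
$$u_k+\langle v_k,\beta\rangle+L(\beta)+\ell(\bar\alpha_k,\beta)\ge0\quad\text{for all }\beta.$$
Its feedback $\rho=\sum_k\rho_k\delta_{\bar\alpha_k}$ is continuous and satisfies
$$\bar W_t+\langle D\bar W,\beta\rangle+L(\beta)+\ell(\rho,\beta)\ge0\quad\text{for all }x,t,\beta.\tag{2.2}$$

In place of $\bar W$ we use a function defined for every feedback:
$$J(\beta)=L(\beta)+\Psi(\beta),\qquad\Psi(\beta)=\int_0^1\liminf_{(x,s)\to(t\beta,t)}\ell(\rho(x,s),\beta)\,dt.\tag{2.3}$$
The lower limit includes the point $(t\beta,t)$ itself.

### 2.3 Importance sampling algorithms based on shuffling

Fix a block length $b\ge q$ and let $N=\lfloor n/b\rfloor$. Divide a path into $N$ consecutive blocks of $b$ states, followed by a remainder. The first $q-1$ states of block $i$ are its *link*, and the other states form its *word* $w_i$.

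A *shuffle* of the path is produced in two steps.

1. Permute the words uniformly at random.
2. Redraw the links and the remainder from their conditional law under $P$ given the permuted words. The links are independent $q$-step bridges, and the remainder is a free continuation of the chain.

With $\operatorname{last}(w_0)=y_0$, define
$$\Lambda(\omega)=\prod_{i=1}^N\kappa\big(\operatorname{last}(w_{i-1}),\operatorname{first}(w_i)\big).$$

Simulate $\omega_1$ with the scheme, and let $\omega_2,\dots,\omega_m$ be independent shuffles of it. Write $G_i,D_i,\Lambda_i$ for the values of $G,D,\Lambda$ at $\omega_i$. The *shuffled estimator* is
$$Z^n_m=\frac{\sum_{i=1}^mG_i\Lambda_i}{\sum_{i=1}^mD_i\Lambda_i}.\tag{2.4}$$
Let $V_m^n=E[(Z_m^n)^2]$ and $W_m^n=-\frac1n\log V_m^n$. The case $m=1$ is the ordinary estimator.

**Remark 2.1** For iid summands and $b=1$, a shuffle is just a permutation of the summands, and $Z_m^n=G_1\big/\frac1m\sum_iD_i$. For a dependent chain one must be able to evaluate $\kappa$ and sample bridges. For a finite chain both come from powers of the transition matrix.

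We allow two alternatives for the feedback.

**(F1)** For every $\beta\in\bar A$, the map $\rho$ is continuous at $(t\beta,t)$ for almost every $t$.

**(F2)** The feedback is arbitrary, but is refreshed only at the start of each block. That is, $\pi_j=\rho(X_{j'},j'/n)$ with $j'=b\lfloor j/b\rfloor$.

Every generalized subsolution/control satisfies (F1). When $b=1$, (F2) is no restriction.

### 2.4 Statement of the results

The parameters $b$ and $m$ may depend on $n$. We use the conditions
$$b=o(n),\quad\text{and either }b\to\infty\text{, or the }Y_j\text{ are iid and }b=1;\tag{2.5}$$
$$b/m\to0,\qquad(b\log m)/n\to0.\tag{2.6}$$
Any $m\to\infty$ with $\log m=o(n)$ is allowed for a suitable $b$.

Under (F1), define for $\beta\in\bar A$
$$f_\beta=\int_0^1h_{\rho(t\beta,t)}\,dt,\qquad F_\beta(\omega)=\sum_{j=0}^{n-1}f_\beta(Y_j,Y_{j+1}),$$
$$H_\beta(\theta)=\lim_n\frac1n\log E_P\,e^{n\langle\theta,X_n\rangle-F_\beta},\qquad\Phi(\beta)=\sup_\theta\,[\langle\theta,\beta\rangle-H_\beta(\theta)].$$
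The limit exists in the cases where we use it.

**Theorem 2.2** *For all $n,b,m$, the estimator $Z_m^n$ is unbiased and $V_m^n\le V_1^n$. Assume in addition (2.5) and (2.6).*

*(a) Under (F1) or (F2),*
$$\liminf_nW_m^n\ge\inf_{\bar A}J.$$

*(b) Assume (F1). Suppose that the values of $\rho$ are point masses, or that the $Y_j$ are iid, or that the chain is finite and irreducible. Then*
$$\inf_{\bar A}\Phi\le\liminf_nW_m^n\le\limsup_nW_m^n\le\inf_{A^\circ}\Phi.$$
*Moreover $\Phi\ge J$, with equality for point masses.*

**Corollary 2.3** *Assume (2.5) and (2.6).*

*(i) If $\rho$ comes from a generalized subsolution/control with $\bar W(\cdot,1)\le0$ on $A$, then $\inf_{\bar A}J\ge\bar W(0,0)$.*

*(ii) Let $\bar W=\min_{k\le K}[c_k-2\langle\alpha_k,x\rangle+2tH(\alpha_k)]$ satisfy $\bar W(\cdot,1)\le0$ on $A$. Let $\rho(x,t)$ be supported on the $\alpha_k$ that attain the minimum. Then, under (F2),*
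$$\liminf_nW_m^n\ge\gamma+\bar W(0,0)/2.$$

*(iii) For a point-mass feedback satisfying (F1), the shuffled estimator is asymptotically optimal if $J\ge2\gamma$ on $\bar A$, and only if $J\ge2\gamma$ on $A^\circ$.*

*Proof.* For (i), integrate (2.2) along $x=t\beta$. This gives $J(\beta)\ge\bar W(0,0)-\bar W(\beta,1)$, and $\bar W(\cdot,1)\le0$ on $\bar A$ by continuity.

For (ii), a piece that attains the minimum sufficiently near $(t\beta,t)$ also attains it at $(t\beta,t)$. For all but finitely many $t$, each such piece satisfies $\frac d{dt}\bar W(t\beta,t)=-2\ell(\alpha_k,\beta)$. Hence $2\Psi(\beta)\ge\bar W(0,0)-\bar W(\beta,1)$, and Theorem 2.2(a) applies.

Part (iii) follows from Theorem 2.2(b) and the Jensen bound $\limsup_nW_m^n\le2\gamma$. ∎

**Theorem 2.4** *Assume (2.5) and either (F1) or (F2). For large $n$, the estimator $\tilde Z^n$ defined in (3.6) is unbiased and uses at most three shuffles on average. It satisfies*
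$$\liminf_n-\frac1n\log E[(\tilde Z^n)^2]\ge\inf_{\bar A}J.$$

**Theorem 2.5** *Let the $Y_j$ be iid, $g$ bounded and $b=1$. Suppose that $\alpha_1,\dots,\alpha_K$ define distinct tilted laws, and that $\max_k\ell(\alpha_k,\beta)\ge\gamma$ on $A$. Let the feedback select a tilt maximizing $\langle\alpha_k,x\rangle-tH(\alpha_k)$. Then for every sufficiently large fixed $m$ there is $C<\infty$ such that $V_m^n\le Ce^{-2n\gamma}$ for all $n$.*

### 2.5 Discussion

Theorem 2.2 reduces design to a pointwise choice. Suppose the tilt is $a(x/t)$ for $t>0$, where $a$ is bounded, Borel, and continuous at each point of $\bar A$. Then $J(\beta)=L(\beta)+\ell(a(\beta),\beta)$, so the shuffled estimator is asymptotically optimal as soon as $\ell(a(\beta),\beta)\ge\gamma$ on $\bar A$. The tilts need not form a gradient field, and no inequality is imposed outside $\bar A$.

The method uses the additive form of $X_n$. We make no claim for state-dependent dynamics or path-dependent events, where subsolutions also apply, and we do not claim bounded relative error.

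## 3 Analysis of the shuffled estimators

### 3.1 Exchangeability

Let $\mu_b$ be the law of $b-q+1$ consecutive states of the chain when the first has law $\nu$. Under $P$, the list of words has density $\Lambda$ with respect to $\mu_b^{\otimes N}$.

Define a reference law $\hat P$ by drawing a list $\mathbf w$ from $\mu_b^{\otimes N}$ and letting $\omega_0,\omega_1,\dots$ be conditionally independent shuffles of $\mathbf w$. Each $\omega_i$ has law $\Lambda^{-1}dP$. Given $\omega_1$, the other paths are independent shuffles of $\omega_1$. Hence the paths generated by the algorithm have density $D_1\Lambda_1$ with respect to $\hat P$.

Since (2.4) is symmetric in the paths, this density can be replaced by $\frac1m\sum_iD_i\Lambda_i$ when computing moments. Therefore
$$EZ_m^n=\hat E[G_1\Lambda_1]=P\{X_n\in A\},\qquad V_m^n=\frac1m\hat E\,\frac{(\sum_iG_i\Lambda_i)^2}{\sum_iD_i\Lambda_i}.\tag{3.1}$$
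By the Cauchy–Schwarz inequality the last fraction is at most $\sum_iG_i\Lambda_i/D_i$. Thus $V_m^n\le E_P[G/D]=V_1^n$, which proves the first assertion of Theorem 2.2.

Under (2.5) we have $\log\Lambda=o(n)$ uniformly. Under (2.6) we also have $\log m=o(n)$, and then (3.1) and symmetry give
$$V_m^n=e^{o(n)}\,\hat E\Big[G_1\big/\max_{1\le i\le m}D_i\Big].\tag{3.2}$$

### 3.2 Tame paths and straight paths

Assume (2.5), and define
$$\Theta(u)=\log\Big(1+\sum_{c=1}^\infty2^{-c}e^{cu}/M_c\Big)\in(0,\infty].$$
This function is nondecreasing, $\Theta(u)/u\to\infty$, and $\int e^{\Theta(|g(z)|)}p(y,dz)\le2$. Call a path *$\Gamma$-tame* if $\sum_{j=1}^n\Theta(|g(Y_j)|)\le\Gamma n$. We need three facts.

**(T1)** On a $\Gamma$-tame path at most $\Gamma n/\Theta(M)$ indices have $|g(Y_j)|>M$. For every index set $I$ and every $M\ge1$,
$$\sum_{j\in I}(1+|g(Y_j)|)\le(1+M)|I|+2\Gamma n\sup_{u>M}\frac u{\Theta(u)}.$$
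Consequently, if $|f(y,z)|\le C(1+|g(z)|)$, the sum of $|f|$ along the path is $O(n)$. Deleting $o(n)$ terms changes it by $o(n)$. So does deleting all terms larger than $M_n$, if $M_n\to\infty$.

**(T2)** For each $\varepsilon>0$ there is $\delta>0$ such that, on $\Gamma$-tame paths,
$$\sum_j\operatorname{dist}(\pi_j,\pi'_j)\le\delta n\quad\Longrightarrow\quad\sum_j|h_{\pi_j}-h_{\pi'_j}|(Y_j,Y_{j+1})\le\varepsilon n.$$
Indeed, on $\{|g(z)|\le M\}$ the integrands defining $h_\pi$ are equicontinuous in $\alpha$ and bounded above and away from zero. So $\pi\mapsto h_\pi(y,z)$ is uniformly continuous, uniformly on that set. The steps with $|g|>M$, and the at most $\sqrt\delta\,n$ steps with distance above $\sqrt\delta$, are controlled by (T1).

**(T3)** A path fails to be $\Gamma$-tame with $P$-probability at most $2^ne^{-\Gamma n}$. By Condition 2.1(2), the variables $1/D_i$ and $e^{-F_\beta(\omega_i)}$ have $\hat P$-second moment at most $e^{C'n}$, with $C'$ independent of $\beta$. Let $\log m=o(n)$ and $\lambda<\infty$. By Cauchy–Schwarz we can choose $\Gamma$ so that, for large $n$, the event that one of $\omega_0,\dots,\omega_m$ is not $\Gamma$-tame contributes at most $e^{-\lambda n}$ to the expectation of each of these variables.

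We next define a test of straightness. Fix $\eta\in(0,1)$ and a finite list $\mathcal F$ of functions of $(y,z)$ that contains the coordinates $g^1(z),\dots,g^d(z)$. A transition is *inner* if both its states belong to one word. In the iid case with $b=1$, all functions used depend only on $z$, and we declare every transition inner and assign it to the word $z$. In either case all but $o(n)$ transitions are inner.

For $f\in\mathcal F$, let $\xi_i^f$ be the sum of $f1_{\{|f|\le\eta^{-1/2}\}}$ over the inner transitions of the $i$th word. Its average $\bar\xi^f$ over $i$ is unchanged by shuffling. Let $\hat\pi_i=\rho(X_{(i-1)b},(i-1)b/n)$, and let $a_i$ be the mean of $\hat\pi_i$. A path is *straight* if
$$\max_{j\le N}\Big|\sum_{i\le j}(\xi_i^f-\bar\xi^f)\Big|\le4\sqrt\eta\,n\quad\text{for all }f\in\mathcal F,\tag{3.3}$$
$$\Big|\sum_{i\le N}a_i^c\,(\xi_i^{g^c}-\bar\xi^{g^c})\Big|\le4R\sqrt\eta\,n\quad\text{for }c=1,\dots,d.\tag{3.4}$$

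**Lemma 3.1** *For every feedback and every list of words,*
$$\hat P\{\omega_i\text{ is not straight}\mid\mathbf w\}\le8|\mathcal F|e^{-\eta^4N/8}.$$

The proof is in the appendix.

### 3.3 The likelihood ratio of a straight path

Fix a dense sequence $\pi^1,\pi^2,\dots$ in $\mathcal P$.

**Lemma 3.2** *Assume (2.5), and let $\eta=\eta_n\to0$. Fix $\Gamma$, $\beta\in\bar A$ and $\varepsilon>0$. There is $\delta>0$ such that the following holds for large $n$. Let $\omega$ and $\omega'$ be $\Gamma$-tame paths with the same words up to order. Suppose that $\omega'$ is straight and $|X_n(\omega)-\beta|<\delta$.*

*(i) Under (F1) or (F2), $\log D(\omega')\ge n(\Psi(\beta)-\varepsilon)$.*

*(ii) Under (F1), if $\mathcal F$ contains $h_{\pi^1},\dots,h_{\pi^N}$, then $|\log D(\omega')-F_\beta(\omega)|\le\varepsilon n$.*

*Proof.* Arguing by contradiction, it suffices to consider such pairs along a sequence $n\to\infty$ with $X_n(\omega)\to\beta$, and to prove the claims with error $o(n)$.

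By (T1), $N\bar\xi^g=nX_n(\omega)+o(n)$, so $\bar\xi^g/b\to\beta$. Together with (3.3), (T1) and $b=o(n)$, this gives
$$\max_{j\le n}|X_j(\omega')-(j/n)\beta|\to0.\tag{3.5}$$
All controls below are evaluated along $\omega'$.

(i) Assume first (F2), and sum (2.1) along $\omega'$. The eigenfunction terms telescope within each block. Their total is $O(N)=o(n)$ if $b\to\infty$, and zero in the iid case. Using (T1) and then (3.4),
$$\log D(\omega')\ge\sum_{i=1}^N\Big[\langle a_i,\xi_i^g\rangle-b\int H\,d\hat\pi_i\Big]-o(n)=b\sum_{i=1}^N\ell(\hat\pi_i,\beta)-o(n).$$
The function $\ell(\cdot,\beta)$ is bounded on $\mathcal P$. By (3.5), the control in use at time $t$ is evaluated at a point that converges to $(t\beta,t)$. Fatou's lemma now gives (i).

Under (F1), (3.5) shows that both the actual control and the control at the start of the current block converge to $\rho(t\beta,t)$ for almost every $t$. By bounded convergence and (T2), replacing the former by the latter changes $\log D(\omega')$ by $o(n)$. The preceding argument then applies.

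(ii) Let $\varepsilon'>0$. Approximate $t\mapsto\rho(t\beta,t)$ in measure by a function $\tilde\pi(t)$ that is constant on each of finitely many intervals and takes values in $\{\pi^1,\pi^2,\dots\}$. Put $\tilde f=\int_0^1h_{\tilde\pi(t)}dt$. If the approximation is close enough, (T1) and (T2) give, for large $n$,
$$\Big|\log D(\omega')-\sum_jh_{\tilde\pi(j/n)}(Y'_j,Y'_{j+1})\Big|\le\varepsilon'n,\qquad\Big|F_\beta(\omega)-\sum_j\tilde f(Y_j,Y_{j+1})\Big|\le\varepsilon'n.$$
Let $I$ be an interval on which $\tilde\pi=\pi$. For large $n$ we have $h_\pi\in\mathcal F$, so (3.3) and (T1) yield
$$\sum_{j/n\in I}h_\pi(Y'_j,Y'_{j+1})=|I|N\bar\xi^{h_\pi}+o(n)=|I|\sum_{j<n}h_\pi(Y_j,Y_{j+1})+o(n).$$
Summing over the intervals gives $|\log D(\omega')-F_\beta(\omega)|\le2\varepsilon'n+o(n)$. Since $\varepsilon'$ is arbitrary, (ii) follows. ∎

### 3.4 Proof of Theorem 2.2

Take $\mathcal F=\{g^1,\dots,g^d,h_{\pi^1},\dots,h_{\pi^N}\}$ and
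$$\eta^8=\max\{b/m,\ (\log m)/N\}.$$
Then $\eta\to0$. The quantity $\eta^4N\ge(N\log m)^{1/2}$ is of larger order than both $\log m$ and $\log N$. Also $\eta^4Nm/n\ge(1-o(1))(m/b)^{1/2}\to\infty$. Hence the bound $e_n$ in Lemma 3.1 satisfies
$$me_n\to0,\qquad\frac1n\log e_n^{\,m-1}\to-\infty.$$

**Proof of (a).** Put
$$U_n=\hat E\big[G_0\,1_{\{\omega_1\text{ straight}\}}/D_1\big].$$
Distinguish whether or not one of $\omega_2,\dots,\omega_m$ is straight. Conditional independence given $\mathbf w$ yields
$$\hat E\big[G_1/\max_iD_i\big]\le(m-1)U_n+e_n^{\,m-1}\hat E[1/D_1].$$
The last term is superexponentially small. By (3.2), it suffices to show that $U_n=O(e^{-\lambda n})$ for each finite $\lambda<\inf_{\bar A}J$.

By (T3) we may restrict to $\Gamma$-tame $\omega_0$ and $\omega_1$. On $\{G_0=1\}$, the point $X_n(\omega_0)$ then lies in a fixed compact subset of $\bar A$. Let $\beta$ be a point of that set, and choose $\varepsilon>0$ with $L(\beta)>\lambda-\Psi(\beta)+2\varepsilon$.

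By Lemma 3.2(i), for small $\delta$ the contribution of $\{|X_n(\omega_0)-\beta|<\delta\}$ is at most
$$e^{-n(\Psi(\beta)-\varepsilon)+o(n)}P\{|X_n-\beta|<\delta\}.$$
After decreasing $\delta$, the large deviation upper bound and the lower semicontinuity of $L$ make this at most $e^{-\lambda n}$ for large $n$. A finite cover of the compact set proves (a).

**Proof of (b).** We first check that $H_\beta$ exists and is finite and differentiable.

- For point masses $\rho=\delta_{\alpha(x,t)}$, equality holds in (2.1) and the eigenfunction terms in $F_\beta$ telescope. Thus
$$H_\beta(\theta)=H\Big(\theta-\int_0^1\alpha(t\beta,t)\,dt\Big)+\int_0^1H(\alpha(t\beta,t))\,dt.$$
This also gives $\Phi=J$.
- In the iid case, $H_\beta(\theta)=\log\int e^{\langle\theta,g\rangle-f_\beta}d\nu$, which is finite everywhere and hence smooth.
- For a finite irreducible chain, $H_\beta(\theta)$ is the logarithm of the Perron eigenvalue of the matrix $p(y,z)e^{\langle\theta,g(z)\rangle-f_\beta(y,z)}$.

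For mixtures, the telescoping argument with the inequality (2.1) gives $\Phi\ge J$.

For the lower bound on $W_m^n$, repeat the proof of (a) with $\lambda<\inf_{\bar A}\Phi$ and Lemma 3.2(ii). For any $\theta$, the local contribution is at most
$$e^{\varepsilon n+o(n)}E_P\big[e^{-F_\beta}1_{\{|X_n-\beta|<\delta\}}\big]\le\exp\big\{-n[\langle\theta,\beta\rangle-H_\beta(\theta)-|\theta|\delta-\varepsilon]+o(n)\big\}.$$
Choosing $\theta$, then $\varepsilon$, then $\delta$ makes this at most $e^{-\lambda n}$ for large $n$.

For the upper bound, fix $\beta\in A^\circ$ with $\Phi(\beta)<\infty$, and fix $\varepsilon>0$. Choose $\Gamma$ from (T3) with $\lambda=\Phi(\beta)+1$. Choose $\delta$ from Lemma 3.2, small enough that the ball of radius $2\delta$ about $\beta$ lies in $A$. Put
$$\zeta=e^{-F_\beta(\omega_0)}1_{\{|X_n(\omega_0)-\beta|<\delta\}}.$$
The Gärtner–Ellis lower bound, applied to the probability measures proportional to $e^{-F_\beta}dP$, gives $\hat E\zeta\ge e^{-n\Phi(\beta)-o(n)}$.

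Let $\mathcal E$ be the event that $\omega_1,\dots,\omega_m$ are straight and $\omega_0,\dots,\omega_m$ are $\Gamma$-tame. By conditional independence and (T3),
$$\hat E[\zeta1_{\mathcal E}]\ge(1-me_n)\hat E\zeta-e^{-\lambda n}\ge e^{-n\Phi(\beta)-o(n)}.$$
On $\mathcal E\cap\{\zeta>0\}$, (T1) gives $X_n(\omega_1)-X_n(\omega_0)=o(1)$, so $G_1=1$ for large $n$. On the same event Lemma 3.2(ii) gives $\max_iD_i\le e^{F_\beta(\omega_0)+\varepsilon n}$. Therefore (3.2) yields $\limsup_nW_m^n\le\Phi(\beta)+\varepsilon$. ∎

### 3.5 Proof of Theorem 2.4

Take $\mathcal F=\{g^1,\dots,g^d\}$ and $\eta=N^{-1/5}$. Straightness can then be tested with $O(n)$ arithmetic operations and $N$ evaluations of the feedback. By Lemma 3.1, for large $n$ the probability $\chi(\mathbf w)$ that a shuffle is straight is at least $1/2$, for every $\mathbf w$.

Simulate $\omega_1$ with the scheme, and return zero if it is not straight. Otherwise draw one shuffle $\omega_0$. Then draw further shuffles until one is straight, and let $T$ be their number. Set
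$$\tilde Z^n=1_{\{\omega_1\text{ straight}\}}\,T\,\frac{G_0\Lambda_0}{D_1\Lambda_1}.\tag{3.6}$$

Given $\mathbf w$, the variable $T$ is geometric, with mean $1/\chi\le2$ and second moment $(2-\chi)/\chi^2\le6$. This proves the bound on the number of shuffles. Under $\hat P$, the objects $\omega_0$, $\omega_1$ and $T$ are conditionally independent given $\mathbf w$. Multiplying by the density $D_1\Lambda_1$ gives
$$E\tilde Z^n=\hat E[\chi\cdot\chi^{-1}G_0\Lambda_0]=P\{X_n\in A\},\qquad E[(\tilde Z^n)^2]\le6e^{o(n)}U_n.$$
The estimate of $U_n$ in the proof of Theorem 2.2(a) used only (T3), Lemma 3.2(i) and the large deviation upper bound. It therefore applies here as well. ∎

### 3.6 Proof of Theorem 2.5

The case $K=1$ follows from Chernoff's bound, so let $K\ge2$. Since the tilted laws are distinct,
$$c_0\doteq\min_{k\ne k'}\Big[\tfrac12H(\alpha_k)+\tfrac12H(\alpha_{k'})-H\big(\tfrac12(\alpha_k+\alpha_{k'})\big)\Big]>0.$$
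By (3.1), $V_m^n\le m\hat E[G_1/\max_iD_i]$. Condition on $\mathbf w$, which determines $\beta=X_n$. Suppose $\beta\in A$, and let $k$ maximize $\ell(\alpha_k,\beta)$. The constants below do not depend on $n$, $m$ or $\mathbf w$.

*Case 1: $\ell(\alpha_k,\beta)\ge\ell(\alpha_{k'},\beta)+c_0$ for all $k'\ne k$.* If a shuffle uses $\alpha_{k'}\ne\alpha_k$ at step $j$, then
$$\langle\alpha_{k'}-\alpha_k,\,nX_j-j\beta\rangle\ge jc_0.$$
Hoeffding's inequality also holds for sampling without replacement [15, Theorems 2 and 4], so this event has conditional probability at most $e^{-c_1j}$ for some $c_1>0$.

Let $\sigma_i$ be the first step from which $\omega_i$ uses only $\alpha_k$. Then $\hat P\{\sigma_i>j\mid\mathbf w\}\le C_1e^{-c_1j}$, and $\log D_i\ge n\gamma-C_2\sigma_i$. If $mc_1>C_2$, conditional independence shows that $\hat E[e^{C_2\min_i\sigma_i}\mid\mathbf w]$ is bounded uniformly in $n$ and $\mathbf w$. Chernoff's bound gives $P\{X_n\in A\}\le Ke^{-n\gamma}$. This case therefore contributes $O(e^{-2n\gamma})$.

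*Case 2: $\ell(\alpha_{k'},\beta)>\ell(\alpha_k,\beta)-c_0$ for some $k'\ne k$.* Then $\ell(\frac12(\alpha_k+\alpha_{k'}),\beta)\ge\gamma+c_0/2$. By Chernoff's bound this case has probability at most $K^2e^{-n(\gamma+c_0/2)}$.

Use the straightness test with $\mathcal F=\{g^1,\dots,g^d\}$ and a fixed $\eta$ so small that nothing is truncated. Let $\alpha_{k_j}$ be the tilt at step $j\ge1$ of a straight path. The selection rule and (3.3) give
$$0\le\ell(\alpha_k,\beta)-\ell(\alpha_{k_j},\beta)\le C_3\min\{1,\sqrt\eta\,n/j\}.$$
Summing and using (3.4), we get $\log D\ge n\gamma-C_4(\eta^{1/4}n+1)$. Fix $\eta$ so that also $C_4\eta^{1/4}\le c_0/2$. The part of Case 2 in which some $\omega_i$ is straight then contributes $O(e^{-2n\gamma})$.

Finally, $1/D\le e^{C_5n}$ on every path. By Lemma 3.1, the part in which no $\omega_i$ is straight contributes at most $(8d)^me^{-m\eta^4n/8+C_5n}$. This is $O(e^{-2n\gamma})$ for large fixed $m$. ∎

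## 4 Examples of importance sampling algorithms

### 4.1 Example: Normal summands and a sign rule

As in [13, Section 4.2.1], let the summands be iid $N(0,1)$, and let $A=(-\infty,-a]\cup[c,\infty)$ with $a\ge c>0$. Then $2\gamma=c^2$. Take $b=1$, and use tilt $c$ when $x>0$ and tilt $-a$ when $x\le0$.

Condition (F1) holds, and
$$J(\beta)=\begin{cases}\beta^2/2+c\beta-c^2/2,&\beta\ge c,\\ \beta^2/2+a|\beta|-a^2/2,&\beta\le-a.\end{cases}$$
By Theorem 2.2(b), $W_m^n\to c^2$ whenever $m\to\infty$ and $\log m=o(n)$. The shuffled estimator is thus asymptotically optimal.

For fixed $m$, on the other hand,
$$\limsup_nW_m^n\le(m+\tfrac34)c^2-\tfrac14a^2.\tag{4.1}$$
To prove this, let $\phi$ interpolate linearly between $\phi(0)=0$, $\phi(1/2)=-\varepsilon$ and $\phi(1)=c+\varepsilon$. Let $\mathcal T$ be the set of $\Gamma$-tame paths within distance $\delta$ of $\phi$. Choose $\Gamma$ large and then $\delta<\varepsilon$ small. Below, $o_\varepsilon(1)$ denotes a term that vanishes as $\varepsilon\to0$.

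The lower bound in Mogulskii's theorem [10, Theorem 5.1.2] assigns the tube a cost at most $\frac12\int\dot\phi^2=c^2+o_\varepsilon(1)$. Hence $P(\mathcal T)\ge e^{-n(c^2+o_\varepsilon(1))}$ for large $n$. On $\mathcal T$ we have $G=1$, and the tilt is determined whenever $|\phi|>\delta$. Controlling the other steps by (T1), we obtain
$$\tfrac1n\log D=\tfrac34c^2-\tfrac14a^2+o_\varepsilon(1)\quad\text{on }\mathcal T.$$
By Jensen's inequality, all $m$ paths lie in $\mathcal T$ with $\hat P$-probability
$$\hat E\big[\hat P\{\omega_1\in\mathcal T\mid\mathbf w\}^m\big]\ge P(\mathcal T)^m.$$
Now (3.1) gives (4.1).

If $a^2>7c^2$, the ordinary second moment therefore grows exponentially, although the shuffled estimator based on the same scheme is asymptotically optimal. Inequality (4.1) also shows that no fixed $m$ can replace $m\to\infty$ in Theorem 2.2.

### 4.2 Example: A problem on which every switching rule fails without shuffling

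Roll a fair die with three faces, let $g(k)=e_k\in\mathbb R^3$, and take $A=\{x:\min_kx_k\le v\}$ with $0<v<1/3$. The tilts associated with the three half-spaces are $\alpha_k=-ue_k$, where $u>0$ solves $e^{-u}/(2+e^{-u})=v$. Put $H_\pm=\log((2+e^{\pm u})/3)$. Then $H(\alpha_k)=H_-$ and $\gamma=-uv-H_-$.

The rule of Theorem 2.5 suppresses the face that has so far appeared least often. With a sufficiently large fixed number of shuffles, its second moment is $O(e^{-2n\gamma})$.

We claim that with the ordinary estimator, no rule that selects one of these three tilts as a function of the past is asymptotically optimal. The rule may depend on $n$, but mixtures of tilts are excluded.

Let $\tau>0$ be small and $n_1=\lfloor\tau n\rfloor$. Whatever tilt is selected, each one-step factor of $1/D$ has conditional $P$-expectation $e^{H_++H_-}$. After $n_1$ steps some face has appeared at most $n_1/3$ times. By Cauchy–Schwarz, the conditional expectation of $G$ times the remaining factors is at least the square of the conditional probability of $\{X_n\in A\}$. Hence
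$$V_1^n\ge e^{n_1(H_++H_-)}\,P\{\mathrm{Bin}(n-n_1,1/3)\le vn-n_1/3\}^2.$$

Let $I$ be the Bernoulli$(1/3)$ rate function, so that $I(v)=\gamma$ and $I'(v)=-u$. Then
$$\limsup_nW_1^n\le\varphi(\tau)\doteq-\tau(H_++H_-)+2(1-\tau)\,I\Big(\frac{v-\tau/3}{1-\tau}\Big).$$
We have $\varphi(0)=2\gamma$ and $\varphi'(0)=H_--H_++2u/3$. The inequality $\varphi'(0)<0$ is equivalent to $2\sinh(u/3)<\sinh(2u/3)$, which holds for all $u>0$. This proves the claim.

## 5 Appendix. Concentration for a random ordering

*Proof of Lemma 3.1.* We use the martingale of remaining means, as in Serfling [19]. We also use the maximal Azuma–Hoeffding inequality: if a martingale $M$ starts at zero and has at most $N$ increments, each bounded by $c$ in absolute value, then
$$P\{\max_j|M_j|>x\}\le2e^{-x^2/(2Nc^2)}.$$

Let numbers $\xi_1,\dots,\xi_N\in[-1,1]$ with mean $\bar\xi$ be revealed so that, given the past, each draw is uniform among those remaining. Let $a_i\in[-1,1]$ be predictable. We show that
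$$P\Big\{\max_j\Big|\sum_{i\le j}a_i(\xi_i-\bar\xi)\Big|>4\eta N\Big\}\le4e^{-\eta^4N/8}.\tag{5.1}$$

Let $\mu_i$ be the mean of the numbers remaining after $i<N$ draws. Then $\mu_0=\bar\xi$, and $\mu_i$ is a martingale with increments $(\mu_{i-1}-\xi_i)/(N-i)$. For $i\le(1-\eta)N$ these are bounded by $2/(\eta N)$. So, except with probability $2e^{-\eta^4N/8}$, we have $|\mu_i-\bar\xi|\le\eta$ for all such $i$. Fewer than $\eta N$ indices $i<N$ remain, and therefore
$$\sum_{i=1}^N|\mu_{i-1}-\bar\xi|\le3\eta N.$$
The martingale $\sum_{i\le j}a_i(\xi_i-\mu_{i-1})$ has increments bounded by $2$. Its absolute value stays at most $\eta N$ except with probability $2e^{-\eta^2N/8}$. Adding the two estimates proves (5.1).

Now reveal a shuffle one block at a time. A link depends only on the two adjacent words and on independent randomness. Hence, given $\mathbf w$ and the labels and contents of the first $i-1$ blocks, the next word is uniform among those remaining. The mean tilt $a_i$ is determined by the first $i-1$ blocks.

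Since $|\xi_i^f|\le b\eta^{-1/2}$ and $Nb\le n$, inequality (5.1) applies after rescaling. Use coefficients $1$ for (3.3) and $a_i^c/R$ for (3.4). There are $|\mathcal F|+d\le2|\mathcal F|$ inequalities, and a union bound completes the proof. ∎
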